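\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\W{\mathbb{W}}
\def\E{\mathbf{E}}
\def\1{\mathbf{1}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\cD{\mathcal{D}}
\def\cM{\mathcal{M}}
\def\Var{\operatorname{Var}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\begin{document}

\title{\bf The Pfaffian process starting from the GOE is an
approximate mixture of $e^{(\pi^2/48+o(1))\sigma^2/t}$
polynomial ensembles and of no fewer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The noncolliding Brownian motion of $N$ particles starting from the
GOE eigenvalue distribution with variance $\sigma^2$ is a Pfaffian
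process, and it is an average of a continuum of determinantal
processes. We ask how many determinantal processes are needed if the
system is observed only from time $t>0$ onwards and an error
$\varepsilon\in(0,1)$ in total variation is allowed. The determinantal
processes we admit are the noncolliding Brownian motions whose law at
time $t$ is a polynomial ensemble. They include those starting from any
fixed configuration and from a $\beta=2$ ensemble with any weight.
We prove that the number needed stays bounded as $N\to\infty$, and that
for every $\varepsilon$ its logarithm is asymptotic to
$\pi^2\sigma^2/(48t)$ when first $N\to\infty$ and then
$t/\sigma^2\to0$. We also study the distance to the best single process
of this kind, again letting $N\to\infty$ first. We find the exact
exponential rate at which it tends to one as $t/\sigma^2\to0$, and show
that it is of exact order $(\sigma^2/t)^2$ as $t/\sigma^2\to\infty$.
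The lower bounds come from an identity which limits the fluctuations of
every polynomial ensemble, uniformly in $N$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The subject of this paper is the {\it noncolliding Brownian motion}
(BM), that is, Dyson's model with $\beta=2$ \cite{Dys62}. It is the
diffusion in $\W_N=\{\x\in\R^N: x_1<\cdots<x_N\}$ with transition density
\begin{equation}
\frac{h_N(\y)}{h_N(\x)}\det_{1\le j,k\le N}[p(t,y_j|x_k)],
\qquad
h_N(\x)=\prod_{j<k}(x_k-x_j),\quad
p(t,y|x)=\frac{e^{-(x-y)^2/2t}}{\sqrt{2\pi t}}.
\label{eqn:trans}
\end{equation}
We write $\mu^{(\beta)}_{N,\sigma^2}$ for the probability measure on
$\W_N$ with density proportional to
$e^{-|\x|^2/2\sigma^2}h_N(\x)^\beta$. It is the eigenvalue distribution
of the Gaussian orthogonal ensemble (GOE) for $\beta=1$ and of the
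Gaussian unitary ensemble (GUE) for $\beta=2$.

From any fixed initial configuration $\xi$ the noncolliding BM is
determinantal: its multitime correlation functions $\rho^\xi$ are
minors of one kernel \cite{KT10}. Katori \cite{K12} proved that their
averages over the GOE,
\begin{equation}
\rho^{\mu^{(1)}_{N,\sigma^2}}
=\int\rho^{\xi}\,\mu^{(1)}_{N,\sigma^2}(d\xi),
\label{eqn:average}
\end{equation}
are Pfaffians, and he computed the matrix-valued kernel. The law
$P_{N,t}$ of this Pfaffian process at time $t$ is the ensemble of Pandey
and Mehta \cite{PM83}. Its local correlations pass from those of the
GOE to those of the GUE when $t/\sigma^2$ is of order $N^{-1}$ in the
bulk \cite{PM83} and $N^{-1/3}$ at the edge \cite{FNH99}. (See
\cite{EZ26} for the universality of these transitions and \cite{Cam26}
for the fluctuations of the counting function.) At any fixed
$t/\sigma^2>0$ the system therefore looks determinantal on the local
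scale.

It is then natural to ask to what extent `Pfaffian' can be improved to
`determinantal' for the whole process, once the initial period $[0,t)$
is discarded and an error is allowed. Formula (\ref{eqn:average}) uses
an $N$-parameter family of determinantal processes. Can one of them,
or a few better chosen ones, do instead?

The determinantal processes we admit are the following.
A {\it polynomial ensemble} \cite{KS14} is a probability measure on
$\W_N$ with a density of the form
\begin{equation}
h_N(\x)\det_{1\le j,k\le N}[\varphi_k(x_j)],
\qquad \int_\R(1+|x|)^{N-1}|\varphi_k(x)|\,dx<\infty,
\label{eqn:PE}
\end{equation}
with real functions $\varphi_k$. Let $\cD_N$ be the set of all of them.
The noncolliding BM starting from a member of $\cD_N$ is determinantal,
since $h_N$ cancels the denominator of (\ref{eqn:trans}) and the
Eynard--Mehta theorem applies \cite{EM98,BR05}. The set $\cD_N$ contains
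the {\it unitary ensembles} $h_N(\x)^2\prod_jw(x_j)$ and the GUE with
an external source. It also contains the law at any positive time of
the noncolliding BM starting from any fixed configuration
\cite[Eq.~(2.2)]{K12}. Thus it covers all the determinantal
noncolliding BMs discussed in \cite{K12}.

Our main result concerns the least number $M_N(t,\varepsilon)$ of
members of $\cD_N$ which have a convex combination within total
variation distance $\varepsilon$ of $P_{N,t}$. We show that it stays
bounded as $N\to\infty$ and that, for every $\varepsilon\in(0,1)$,
\begin{equation}
\log M_N(t,\varepsilon)\sim\frac{\pi^2}{48}\,\frac{\sigma^2}{t}
\qquad\mbox{when first $N\to\infty$ and then $t/\sigma^2\to0$.}
\label{eqn:main}
\end{equation}
We also determine how well a single member of $\cD_N$ can do. In
particular, $P_{N,t}$ is asymptotically singular to every polynomial
ensemble as long as $t\ll\sigma^2$, which is far beyond the times at
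which its local correlations become determinantal.

The main point is the lower bound, which must hold for arbitrary
functions $\varphi_k$ depending on $N$ in an arbitrary way. The usual
$N$-independent variance bounds for polynomial ensembles require control
of recurrence coefficients \cite{BD14,Har18}, and no such control is
available here. We use instead an exact identity, Lemma
\ref{thm:identity}. It is a confluent form of the formula for ratios of
characteristic polynomials which Akemann, Strahov and W\"urfel
\cite{ASW20} derived from Giambelli compatibility \cite{BOS06}, and for
Toeplitz determinants it is a familiar Toda relation \cite{AvM01}. We
turn it into an entropy inequality which says, roughly, that no
polynomial ensemble is more spread out than the GUE. We know of no
earlier lower bound for approximation by this class.

Two limitations should be noted. The lower bounds concern $\cD_N$, and
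we make no claim about determinantal point processes outside this
class. The squared Bessel processes of \cite{K12} are not treated.

Section 2 contains the definitions, the key lemma and the theorems.
They are proved in Section 3.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Main Results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For finite measures $P,Q$ let $|P\wedge Q|$ be the total mass of their
minimum. For probability measures the total variation distance is
$\|P-Q\|=\sup_A|P(A)-Q(A)|=1-|P\wedge Q|$. For $t\ge0$ and
$0<\varepsilon<1$ put
\begin{align*}
d_N(t)&=\inf_{Q\in\cD_N}\|P_{N,t}-Q\|,\\
M_N(t,\varepsilon)&=\inf\Big\{M:\
\Big\|P_{N,t}-\sum_{i=1}^Mw_iQ_i\Big\|\le\varepsilon
\mbox{ for some } Q_i\in\cD_N,\ w_i\ge0,\ \sum_iw_i=1\Big\}.
\end{align*}
By the Markov property, the distance between the laws of the paths of
two noncolliding BMs on $[t,\infty)$ equals the distance between their
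laws at time $t$. Hence $d_N$ and $M_N$ measure the approximation of the
Pfaffian process on the whole of $[t,\infty)$ by determinantal processes
started at time $t$ from members of $\cD_N$.

The class $\cD_N$ is preserved by dilatations, and by multiplying the
density by $\prod_jw(x_j)$, with $w\ge0$ bounded, and normalizing. By
Andr\'eief's identity it is also preserved by the evolution
(\ref{eqn:trans}). Therefore $d_N(t)$ and $M_N(t,\varepsilon)$ are
nonincreasing in $t$, and they depend on $t$ and $\sigma^2$ only through
\begin{equation}
T=\frac{\sigma^2}{t},\qquad\mbox{or equivalently}\qquad
\tau=\frac{\sigma^2}{\sigma^2+2t}=\frac{T}{T+2}.
\label{eqn:tau}
\end{equation}

For a complex random variable we write $\Var F=\E|F-\E F|^2$.
All our lower bounds start from the next lemma.

\begin{lem}
\label{thm:identity}
Let $\varphi_1,\dots,\varphi_N$ be complex functions satisfying the
integrability condition in {\rm(\ref{eqn:PE})}, and put
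$\langle F\rangle=\int_{\W_N}F(\x)h_N(\x)\det[\varphi_k(x_j)]\,d\x$.
For $z\in\C\setminus\R$ let
\[
u(x)=\frac{x-\bar z}{x-z},\qquad
S=\sum_{j=1}^Nu(x_j),\qquad D=\prod_{j=1}^Nu(x_j).
\]
Then
\begin{equation}
\langle1\rangle\langle S\bar S\rangle
-\langle S\rangle\langle\bar S\rangle
+\langle D\rangle\langle\bar D\rangle=\langle1\rangle^2.
\label{eqn:identity}
\end{equation}
In particular, every $Q\in\cD_N$ satisfies $\Var_QS+|\E_QD|^2=1$, and so
\begin{equation}
\Var_Q\sum_{j=1}^N\frac1{z-x_j}\le\frac1{4(\Im z)^2}.
\label{eqn:var}
\end{equation}
\end{lem}

When $N\to\infty$ and then $z$ approaches the bulk of the spectrum, the
GUE asymptotically attains (\ref{eqn:var}), while the variance in the
GOE is twice as large. At time $t$, the $k$-th Chebyshev mode of the
Pfaffian process has asymptotically $1+\tau^k$ times the variance that
it has in the GUE. The constant in (\ref{eqn:main}) comes from the
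resulting excess of entropy, $\frac12\sum_k\log(1+\tau^k)$.

\begin{thm}
\label{thm:Main1}
For every $\varepsilon\in(0,1)$ there is $C_\varepsilon<\infty$ such
that, whenever $t>0$ and $T=\sigma^2/t\ge2$,
\begin{align}
\liminf_{N\to\infty}\log M_N(t,\varepsilon)
&\ge\frac{\pi^2}{48}T-C_\varepsilon T^{2/3}\log T,
\label{eqn:lower}\\
\limsup_{N\to\infty}\log M_N(t,\varepsilon)
&\le\frac{\pi^2}{48}T+C_\varepsilon T^{1/2}.
\label{eqn:upper}
\end{align}
The bound {\rm(\ref{eqn:upper})} is achieved by mixtures of unitary
ensembles with equal weights.
\end{thm}

For approximation by a single process we need the constant
\[
\gamma=\frac14\max_{0\le\alpha\le1}
\left\{\int_0^\alpha\frac{\log(1+y)}{y}\,dy-\frac{\pi^2\alpha}{12}\right\}
\approx0.00935 .
\]

\begin{thm}
\label{thm:Main2}
There are absolute constants $c,C\in(0,\infty)$ such that the following
hold for $t>0$ and $T=\sigma^2/t$.

\noindent{\rm(i)} If $T\ge2$, then
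\[
e^{-\gamma T-C\sqrt T}\le\liminf_{N\to\infty}(1-d_N(t))
\le\limsup_{N\to\infty}(1-d_N(t))\le T^Ce^{-\gamma T}.
\]
The first inequality is achieved by the GUE
$\mu^{(2)}_{N,\sigma^2/2+t}$.

\noindent{\rm(ii)} If $T\le2$, then
\[
cT^2\le\liminf_{N\to\infty}d_N(t)\le\sup_Nd_N(t)\le CT^2 .
\]
\end{thm}

By monotonicity in $t$, the theorems also apply to times depending on
$N$. This includes $t_N=0$, which is the GOE itself.

\begin{cor}
Fix $\sigma^2>0$ and $\varepsilon\in(0,1)$, let $t_N\ge0$, and let
$N\to\infty$. Each of the statements $d_N(t_N)\to1$ and
$M_N(t_N,\varepsilon)\to\infty$ holds if and only if $t_N\to0$.
Moreover, $d_N(t_N)\to0$ if and only if $t_N\to\infty$.
\end{cor}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Lemma \ref{thm:identity}}

Note that $|u|=1$ on $\R$. If $N=1$, then $S=D$ and $S\bar S=1$, so
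(\ref{eqn:identity}) holds. Let $N\ge2$ and $u_j=u(x_j)$. Since
$u(x)=1+(z-\bar z)/(x-z)$, there is a constant $c_0\ne0$ with
\[
h_N(\x)=c_0\,h_N(u_1,\dots,u_N)\prod_j(x_j-z)^{N-1}.
\]
For $n\in\Z$ let $f_n\in\C^N$ have the components
$\int(x-z)^{N-1}u(x)^n\varphi_k(x)\,dx$. Andr\'eief's identity gives
\[
\left\langle\frac{\det[u_j^{n_i}]}{h_N(u_1,\dots,u_N)}\right\rangle
=c_0\det(f_{n_1},\dots,f_{n_N}).
\]
Put $[a,b]=c_0\det(f_a,f_1,\dots,f_{N-2},f_b)$. Multiplying
$\det[u_j^{n_i}]$ by $S$ gives the sum of the determinants in which one
exponent is raised by one, and multiplying by $D$ raises all exponents
by one. The factors $\bar S$ and $\bar D$ lower them in the same way.
Hence
\begin{gather*}
[0,N-1]=\langle1\rangle,\quad [0,N]=\langle S\rangle,\quad
[-1,N-1]=\langle\bar S\rangle,\quad [-1,N]=\langle S\bar S-1\rangle,\\
[N-1,N]=(-1)^N\langle D\rangle,\qquad [-1,0]=(-1)^N\langle\bar D\rangle .
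\end{gather*}
So (\ref{eqn:identity}) is the Pl\"ucker relation
\[
[-1,0]\,[N-1,N]-[-1,N-1]\,[0,N]+[-1,N]\,[0,N-1]=0 .
\]
Finally, (\ref{eqn:var}) follows from
$S=N-2i(\Im z)\sum_j(z-x_j)^{-1}$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Entropy bounds for polynomial ensembles}

Below, $C$ and $O(\cdot)$ involve only absolute constants unless a
subscript is shown. Let $C_k$ be the polynomial with
$C_k(2\cos\theta)=2\cos k\theta$, let $\varrho$ be the semicircle law on
$[-2,2]$, and define the modes
\[
Y_k(\x)=\frac1{\sqrt k}\Big\{\sum_{j=1}^NC_k(x_j)-N\int C_k\,d\varrho\Big\},
\qquad k\ge1 .
\]
For $z=\zeta+\zeta^{-1}$, $0<|\zeta|<1$ and $x=2\cos\theta$ we have
$\zeta(z-x)=(1-\zeta e^{i\theta})(1-\zeta e^{-i\theta})$. Thus, for
$x\in[-2,2]$,
\begin{equation}
\log\{\zeta(z-x)\}=-\sum_{k\ge1}\frac{\zeta^k}{k}C_k(x),\qquad
\frac{\zeta^{-2}-1}{z-x}=\frac1\zeta+\sum_{k\ge1}\zeta^{k-1}C_k(x).
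\label{eqn:Cheb}
\end{equation}

For $1/2\le q<1$ we call a sequence $(v_k)_{k\ge1}$ with $v_k>1$
{\it $q$-admissible} if
\[
v_k=1+\int_0^qky^{k-1}g(y)\,dy\qquad\mbox{for a measurable $g$ with }
0\le g\le1 .
\]
Then $v_k-1\le q^k$. Fix $K=K(q)\ge1$ with $\sum_{k>K}q^k\le1$. Let
$\lambda\in\R^K$ have independent centered Gaussian components with
variances $v_k-1$. For a nonzero measure $Q$ on $\R^K$ of mass at most
one we consider the condition
\begin{equation}
\E\log\int_{\R^K}e^{\lambda\cdot y}\,Q(dy)
\le\frac12\sum_{k=1}^K(v_k-1)+B .
\label{eqn:free}
\end{equation}
The standard Gaussian measure satisfies it with equality for $B=0$.

\begin{lem}
\label{thm:free}
Let $Q\in\cD_N$ be concentrated on $[-2,2]^N$, and let $(v_k)$ be
$q$-admissible. Then the law of $Y=(Y_1,\dots,Y_K)$ under $Q$, and every
translate of it, satisfies {\rm(\ref{eqn:free})} with
$B=B_q\equiv C\log\frac1{1-q}$.
\end{lem}

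\begin{proof}
For $|\zeta|<1$ put $V(\zeta)=\Var_Q\sum_{k\ge1}\sqrt k\,\zeta^{k-1}Y_k$.
Since $\Im z=(1-|\zeta|^{-2})\Im\zeta$, (\ref{eqn:var}) and
(\ref{eqn:Cheb}) give, for nonreal $\zeta$,
\begin{equation}
V(\zeta)\le\frac{|1-\zeta^2|^2}{4(\Im\zeta)^2(1-|\zeta|^2)^2}
=\frac1{(1-|\zeta|^2)^2}+\frac1{4(\Im\zeta)^2}.
\label{eqn:V1}
\end{equation}
We improve this near the real axis. For $0<r<1$ the function
$|(r^2-\zeta^2)/(1-\zeta^2)|^2V(\zeta)$ is continuous and subharmonic,
being an average of squared moduli of analytic functions. On $|\zeta|=r$
we have $|r^2-\zeta^2|=2r|\Im\zeta|$. By (\ref{eqn:V1}) the function is
at most $(1-r^2)^{-2}$ on this circle, and hence inside it. Given
$\zeta$, take $r^2=(1+|\zeta|^2)/2$. Then
$1-r^2\le|r^2-\zeta^2|$, so $|1-\zeta^2|\le2|r^2-\zeta^2|$ and
\begin{equation}
V(\zeta)\le16(1-|\zeta|^2)^{-2}.
\label{eqn:V2}
\end{equation}
Averaging (\ref{eqn:V1}) and (\ref{eqn:V2}) over the circle
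$|\zeta|^2=y$ and using $(1-y)^{-2}=\sum_kky^{k-1}$, we get
\[
\sum_{k\ge1}ky^{k-1}(\Var_QY_k-1)
\le\int_0^{2\pi}\min\Big\{\frac{16}{(1-y)^2},\frac1{4y\sin^2\theta}\Big\}
\frac{d\theta}{2\pi}\le\frac{C}{1-y}.
\]
Integration against $g(y)\,dy$ on $[0,q]$ yields
\begin{equation}
\sum_{k=1}^K(v_k-1)\Var_QY_k\le\sum_{k=1}^K(v_k-1)+1+C\log\frac1{1-q}.
\label{eqn:V3}
\end{equation}

Now let $\Lambda(a)=\log\E_Qe^{a\cdot Y}$ for $a\in\R^K$. Then
$\partial_k^2\Lambda(a)$ is the variance of $Y_k$ under the probability
measure $e^{a\cdot Y-\Lambda(a)}Q$. This measure again belongs to
$\cD_N$ and is concentrated on $[-2,2]^N$, so it obeys (\ref{eqn:V3}).
The claim follows from Gaussian integration by parts,
\[
\E\Lambda(\lambda)=\frac12\int_0^1
\sum_{k=1}^K(v_k-1)\,\E\,\partial_k^2\Lambda(\sqrt s\,\lambda)\,ds .
\]
A translation of $Y$ does not change $\E\Lambda(\lambda)$, because
$\E\lambda=0$.
\end{proof}

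Let $\Gamma_s$ be the centered Gaussian measure on $\R^K$ with
independent components of variances $s_1,\dots,s_K$. The next lemma says
that, up to the factor $e^B$, a measure satisfying (\ref{eqn:free})
obeys the same Chernoff bound as the standard Gaussian measure. The
device of adding Gaussian noise to a transport coupling, so as to
control mutual information, is taken from Bai, Wu and \"Ozg\"ur
\cite{BWO23}.

\begin{lem}
\label{thm:overlap}
Suppose that $Q$ satisfies {\rm(\ref{eqn:free})} with $B\ge0$. Let
$0<\alpha<1$ and $s_k>0$ be such that $1/v_k=\alpha+(1-\alpha)/s_k$.
Then for all $a,b>0$,
\[
|a\Gamma_s\wedge bQ|\le a^{1-\alpha}b^{\alpha}e^{B}
\prod_{k=1}^K\big(v_ks_k^{\alpha-1}\big)^{1/2}.
\]
\end{lem}

\begin{proof}
Assume $m=|a\Gamma_s\wedge bQ|>0$ and let $Y$ have the law
$\nu=(a\Gamma_s\wedge bQ)/m$. The relative entropies
$H(\nu|\mu)=\int\log(d\nu/d\mu)\,d\nu$ satisfy
\begin{equation}
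H(\nu|\Gamma_s)\le\log(a/m),\qquad H(\nu|Q)\le\log(b/m).
\label{eqn:H0}
\end{equation}
Since $\nu\le(a/m)\Gamma_s$, both $\E|Y|^2$ and $H(\nu|\Gamma_v)$ are
finite. Put $\widetilde Y_k=Y_k/\sqrt{v_k}$. By Talagrand's transport
inequality \cite{Tal96}, $Y$ can be coupled with a standard Gaussian
vector $Z$ so that $\E|\widetilde Y-Z|^2\le2H(\nu|\Gamma_v)$. Let
$c_k=2\E[\widetilde Y_kZ_k]-1$, so that
$\E(\widetilde Y_k-Z_k)^2=\E\widetilde Y_k^2-c_k\ge0$. Then
\begin{align}
H(\nu|\Gamma_s)
&=H(\nu|\Gamma_v)+\frac12\sum_k\Big\{\log\frac{s_k}{v_k}
+\Big(\frac{v_k}{s_k}-1\Big)\E\widetilde Y_k^2\Big\}\nonumber\\
&\ge\frac12\sum_k\Big\{\log\frac{s_k}{v_k}
+\frac{v_k}{s_k}\E\widetilde Y_k^2-c_k\Big\}
\ge\frac12\sum_k\Big\{\log\frac{s_k}{v_k}
+\Big(\frac{v_k}{s_k}-1\Big)c_k\Big\}.
\label{eqn:H1}
\end{align}
Take a standard Gaussian vector $Z'$ independent of $(Y,Z)$, and set
\[
\lambda_k=\frac{v_k-1}{\sqrt{v_k}}Z_k+\sqrt{\frac{v_k-1}{v_k}}\,Z_k' .
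\]
This vector has the law required in (\ref{eqn:free}), and
$\E[\lambda\cdot Y]=\frac12\sum_k(v_k-1)(c_k+1)$. By the data processing
inequality, the mutual information satisfies
$I(Y;\lambda)\le I(Z;\lambda)=\frac12\sum_k\log v_k$. Let $\nu_\lambda$
be the conditional law of $Y$ given $\lambda$. The variational
inequality for relative entropy gives
\[
H(\nu|Q)+I(Y;\lambda)=\E H(\nu_\lambda|Q)
\ge\E[\lambda\cdot Y]-\E\log\int e^{\lambda\cdot y}Q(dy).
\]
By (\ref{eqn:free}), therefore,
\begin{equation}
H(\nu|Q)\ge\frac12\sum_k\{(v_k-1)c_k-\log v_k\}-B .
\label{eqn:H2}
\end{equation}
Add $1-\alpha$ times (\ref{eqn:H1}) to $\alpha$ times (\ref{eqn:H2}).
The $c_k$ cancel by the relation between $v_k$ and $s_k$, and
(\ref{eqn:H0}) gives
\[
\log\frac{a^{1-\alpha}b^\alpha}{m}
\ge\frac12\sum_k\{(1-\alpha)\log s_k-\log v_k\}-\alpha B .
\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
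\subsection{The Pfaffian process for large $N$}

Fix $t>0$ and let $P_N$ be the dilatation of $P_{N,t}$ by the factor
$\{N(\sigma^2/2+t)\}^{-1/2}$. The same dilatation takes
$\mu^{(2)}_{N,\sigma^2/2+t}$ to $G_N=\mu^{(2)}_{N,1/N}$. The measure
$P_N$ is the eigenvalue distribution of
$\sqrt\tau\,A_1+\sqrt{1-\tau}\,A_2$, where $A_1$ and $A_2$ are
independent GOE and GUE matrices whose off-diagonal entries have
variance $1/N$.

We use the following standard facts \cite{AGZ10}. Every moment of
$\max_j|x_j|$ is bounded uniformly in $N$ and $\tau\in[0,1]$, and
$\max_j|x_j|\to2$ in $G_N$-probability. The Gaussian Poincar\'e
inequality gives
\begin{equation}
\Var_{P_N}\sum_jf(x_j)\le\frac2N\,\E_{P_N}\sum_j|f'(x_j)|^2 .
\label{eqn:Poincare}
\end{equation}
For Lipschitz $f$, the centered sum $\sum_jf(x_j)$ has Gaussian tails
uniformly in $N$. Finally \cite{Joh98,DE06}, the modes $Y_k$ of $A_2$
converge jointly in law to independent standard Gaussian variables
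$Z_k$, and those of $A_1$ converge to independent Gaussian variables
with means $\1(k\mbox{ even})/\sqrt k$ and variance $2$.

The next lemma interpolates between these two limits. Results of this
kind are known \cite{Isr01,Ben08}, and we include the usual argument to
fix the constants.

\begin{lem}
\label{thm:CLT}
Under $P_N$ the modes $Y_k$ are bounded in $L^2$, and they converge
jointly in law to independent Gaussian variables with means and
variances
\begin{equation}
m_k=\1(k\mbox{ \rm even})\,\frac{\tau^{k/2}}{\sqrt k},\qquad
s_k=1+\tau^k .
\label{eqn:ms}
\end{equation}
\end{lem}

\begin{proof}
In the time $r=\log(1/\tau)$ the dilated process solves
\[
dx_j=N^{-1/2}dB_j+\Big\{\frac1N\sum_{l\ne j}\frac1{x_j-x_l}
-\frac{x_j}2\Big\}dr ,
\]
where the $B_j$ are independent standard BMs. The drift of
$\sum_jf(x_j)$ is
\[
\frac1{2N}\sum_{j,l}\frac{f'(x_j)-f'(x_l)}{x_j-x_l}
-\frac12\sum_jx_jf'(x_j),
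\]
with the diagonal terms read as $f''(x_j)$. The polynomials $C_k'/k$ are
orthonormal for $\varrho$, and
\[
\int\frac{C_k'(x)-C_k'(y)}{x-y}\,\varrho(dy)-\frac x2C_k'(x)
=-\frac k2C_k(x).
\]
Expand the drift around $\sum_j\delta_{x_j}=N\varrho$, where it
vanishes. This gives
\[
dY_k=-\frac k2Y_k\,dr+d\cM_k+\frac{R_k}N\,dr,\qquad
d\langle\cM_k,\cM_l\rangle=\Big(k\delta_{kl}+\frac{R_{kl}}N\Big)dr .
\]
Here $\cM_k$ is a martingale, $R_k$ is a quadratic form in
$Y_1,\dots,Y_{k-2}$, and $R_{kl}$ is a linear form in finitely many
modes, with coefficients independent of $N$. By (\ref{eqn:Poincare}),
$\Var Y_k(r)$ is bounded in $N$ and $r$. The means are bounded at $r=0$
by tightness, and then for all $r$ by induction on $k$. So the terms
$R_k/N$ and $R_{kl}/N$ tend to zero in $L^1$. By the martingale central
limit theorem, the variables $Y_k(r)-e^{-kr/2}Y_k(0)$ are asymptotically
centered Gaussian with variances $1-e^{-kr}$, and independent of each
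other and of the initial modes. Together with the limit for the GOE,
this gives (\ref{eqn:ms}).
\end{proof}

For the constructions we also need to know that $P_N$ differs from $G_N$
only through these modes. Let $\pi_l$ be the orthonormal Hermite
polynomials of the standard Gaussian measure. For a partition $\kappa$
with at most $N$ parts, put $l_i=\kappa_{N+1-i}+i-1$ and
\[
\Psi_\kappa(\x)=
\frac{\det[\pi_{l_i}(\sqrt Nx_j)]}{\det[\pi_{i-1}(\sqrt Nx_j)]} .
\]
These span the symmetric polynomials and are orthonormal in $L^2(G_N)$.
Let $\ell_k$ be the density of the Gaussian law with mean $m_k$ and
variance $s_k$ with respect to the standard one.

\begin{lem}
\label{thm:density}
The density $L_N=dP_N/dG_N$ has the expansion
\begin{equation}
L_N=\sum_\kappa c_\kappa\tau^{|\kappa|}\Psi_{2\kappa},\qquad
0<c_\kappa\le1,\quad c_\emptyset=1,\quad c_{(1)}=\sqrt{\frac N{N+1}}
\label{eqn:LN}
\end{equation}
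in $L^2(G_N)$. Under $G_N$, the sequence $(L_N,Y_1,Y_2,\dots)$ converges
in law to $(L,Z_1,Z_2,\dots)$, where $L=\prod_{k\ge1}\ell_k(Z_k)$.
\end{lem}

\begin{proof}
We have $\E\,\pi_l(\sqrt\tau\,x+\sqrt{1-\tau}\,Z_1)=\tau^{l/2}\pi_l(x)$.
By (\ref{eqn:trans}) and Andr\'eief's identity it follows that, with
$\psi_l(x)=\pi_l(x)e^{-x^2/4}$,
\[
\E_{P_N}\Psi_\kappa=\tau^{|\kappa|/2}\,
\frac{\int_{\W_N}\det[\psi_{l_i}(x_j)]\,d\x}
{\int_{\W_N}\det[\psi_{i-1}(x_j)]\,d\x}.
\]
By de Bruijn's formula \cite{dB55}, $\int_{\W_N}\det[f_i(x_j)]\,d\x$ is
the Pfaffian of the skew products
$(f_i,f_j)=\iint\operatorname{sgn}(y-x)f_i(x)f_j(y)\,dx\,dy$, bordered
by the integrals $\int f_i$ if $N$ is odd.

The skew products of Hermite functions are classical \cite{Meh04} and
can be found as follows. Let $b_l=\{(l-1)!!/l!!\}^{1/2}$,
$e_l=\psi_l/b_l$ and $e_{-1}=0$. The relation
$2\psi_l'=\sqrt l\,\psi_{l-1}-\sqrt{l+1}\,\psi_{l+1}$ becomes
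$e_{l+1}-e_{l-1}=-2b_l\psi_l'$, whence
$(e_k,e_{l+1}-e_{l-1})=4\sqrt{2\pi}\,\delta_{kl}$. The skew product of
two functions of equal parity vanishes. Thus
\[
(e_k,e_l)=4\sqrt{2\pi}\,\1(k\mbox{ even},\ l\mbox{ odd})\quad(k<l),
\qquad \int e_l=\1(l\mbox{ even})\int e_0 .
\]
Consider de Bruijn's matrix for $e_{l_1},\dots,e_{l_N}$. It has a zero
row if $l_1$ is odd, and two equal rows if some $l_i$ and $l_{i+1}$ have
the same parity. In the remaining case all parts of $\kappa$ are even,
and the matrix is the same as for $\kappa=\emptyset$. In that case
\[
\E_{P_N}\Psi_\kappa=\tau^{|\kappa|/2}\prod_i\frac{b_{l_i}}{b_{i-1}} .
\]
Since $b_{l+2}/b_l=\{(l+1)/(l+2)\}^{1/2}$, the coefficients are as
stated in (\ref{eqn:LN}). The series converges in $L^2(G_N)$, and it
defines a signed measure with the same symmetric moments as $P_N$. Both
measures have finite exponential moments, so they coincide. In
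particular,
\begin{equation}
\E_{G_N}L_N^2\le\prod_{k\ge1}(1-\tau^{2k})^{-1}.
\label{eqn:L2}
\end{equation}

Next, $\E\,\ell_k(Z_k)^2=(1-\tau^{2k})^{-1/2}\exp\{m_k^2/(1-\tau^k)\}$
and
\[
\sum_{k\ge1}\frac{m_k^2}{1-\tau^k}
=\sum_{j\ge1}\frac{\tau^{2j}}{2j(1-\tau^{2j})}
=-\frac12\sum_{k\ge1}\log(1-\tau^{2k}).
\]
So the product defining $L$ converges in $L^2$, and $\E L^2$ equals the
right side of (\ref{eqn:L2}). Let $(L',Z_1,Z_2,\dots)$ be any
subsequential limit in law of $(L_N,Y_1,Y_2,\dots)$. Uniform
integrability and Lemma \ref{thm:CLT} give $\E[L'|Z_1,Z_2,\dots]=L$,
and (\ref{eqn:L2}) gives $\E L'^2\le\E L^2$. Hence $L'=L$.
\end{proof}

We can now reduce the lower bounds to a problem in $\R^K$. From here on
$s_k=1+\tau^k$.

\begin{lem}
\label{thm:reduction}
Fix $M$ and $q\in[1/2,1)$, and let $K=K(q)$. Suppose that, along a
sequence $N\to\infty$, some convex combinations of $Q_{i,N}\in\cD_N$
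satisfy $|P_N\wedge\sum_{i=1}^Mw_{i,N}Q_{i,N}|\ge\eta$. Then there are a
probability vector $(w_i)$ and measures $Q_i$ on $\R^K$ of mass at most
one such that
\[
\Big|\Gamma_s\wedge\sum_{i=1}^Mw_iQ_i\Big|\ge\eta .
\]
Each nonzero $Q_i$ satisfies {\rm(\ref{eqn:free})} with $B=B_q$ for
every $q$-admissible sequence.
\end{lem}

\begin{proof}
By (\ref{eqn:L2}), $\max_j|x_j|\to2$ in $P_N$-probability. Choose
$r_N\downarrow1$ so that $A_N=\{\max_j|x_j|\le2r_N\}$ has
$P_N(A_N)\to1$. Replace $Q_{i,N}$ by $Q_{i,N}(\,\cdot\,|A_N)\in\cD_N$,
or by any member of $\cD_N$ concentrated on $A_N$ if $Q_{i,N}(A_N)=0$.
This lowers the mass of the minimum by at most $P_N(A_N^c)$.

Let $\widehat Y_k(\x)$ be $Y_k(\x/r_N)$ minus its $P_N$-mean. The
polynomial $C_k(x/r_N)$ converges coefficientwise to $C_k(x)$, so by
Lemma \ref{thm:CLT} the law of
$\widehat Y=(\widehat Y_1,\dots,\widehat Y_K)$ under $P_N$ tends to
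$\Gamma_s$. Along a subsequence, $w_{i,N}\to w_i$ and the law of
$\widehat Y$ under $Q_{i,N}$ converges vaguely to some $Q_i$. For
compactly supported continuous $f:\R^K\to[0,1]$,
\[
\eta-o(1)\le\E_{P_N}[1-f(\widehat Y)]
+\sum_iw_{i,N}\E_{Q_{i,N}}f(\widehat Y)
\to\int(1-f)\,d\Gamma_s+\sum_iw_i\int f\,dQ_i .
\]
The infimum of the limit over $f$ is $|\Gamma_s\wedge\sum_iw_iQ_i|$.

After dilatation by $1/r_N$, Lemma \ref{thm:free} applies to
$\Lambda_N(\lambda)=\log\E_{Q_{i,N}}e^{\lambda\cdot\widehat Y}$. Vague
convergence gives
$\log\int e^{\lambda\cdot y}Q_i(dy)\le\liminf_N\Lambda_N(\lambda)$, and
for $Q_i\ne0$ the left side has an integrable minorant. Moreover
$\Lambda_N(\lambda)+\Lambda_N(-\lambda)\ge0$ by the Cauchy--Schwarz
inequality. Since $\lambda$ is symmetric, Fatou's lemma applied to this
sum gives (\ref{eqn:free}) for $Q_i$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
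\subsection{Proof of Theorem \ref{thm:Main1}}

For $T\ge2$ we have $\tau\ge1/2$, $(1-\tau)^{-1}\le T$ and
$1/\log(1/\tau)=T/2+O(1)$. Comparison with an integral shows that,
uniformly in $0\le\alpha\le1$,
\begin{equation}
\frac12\sum_{k\ge1}\log(1+\alpha\tau^k)
=\frac T4\int_0^\alpha\frac{\log(1+y)}y\,dy+O(1).
\label{eqn:sum}
\end{equation}
For $\alpha=1$ this is $\pi^2T/48+O(1)$.

\medskip
\noindent{\it Lower bound.}
Suppose that $M=\liminf_NM_N(t,\varepsilon)$ is finite. Put
\[
q=1-T^{-4/3}\ge\tau,\qquad\delta=\tfrac12T^{-2/3},\qquad
s_k'=\frac1{1-q^k},\qquad v_k=\frac1{1-\delta q^k}.
\]
Then $1/v_k=(1-\delta)+\delta/s_k'$. The sequence $(v_k)$ is
$q$-admissible, with $g(y)=\sum_{j\ge1}\delta^j\1(y<q^j)\le1$. Take
$w_i$ and $Q_i$ from Lemma \ref{thm:reduction} with
$\eta=1-\varepsilon$. In this part, sums and products over $k$ run from
$1$ to $K=K(q)$.

Let $\theta_k=1-s_k/s_k'=q^k-\tau^k(1-q^k)\in[0,q^k]$. Under
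$\Gamma_s$, the function $\log(d\Gamma_s/d\Gamma_{s'})$ has mean
\[
J=\frac12\sum_k\Big\{\log\frac{s_k'}{s_k}-\theta_k\Big\}
\]
and variance $\frac12\sum_k\theta_k^2\le T^{4/3}$. Let
$R=\{2/(1-\varepsilon)\}^{1/2}T^{2/3}$. By Chebyshev's inequality,
$\Gamma_s\le e^{J+R}\Gamma_{s'}$ outside a set of $\Gamma_s$-measure at
most $(1-\varepsilon)/2$. We apply Lemma \ref{thm:overlap} with $s'$ in
place of $s$ and with $\alpha=1-\delta$. Since
$\sum_iw_i^{1-\delta}\le M^\delta$, we obtain
\[
\frac{1-\varepsilon}2\le\sum_{i=1}^M|e^{J+R}\Gamma_{s'}\wedge w_iQ_i|
\le M^\delta e^{\delta(J+R)+B_q}\prod_k\big(v_k(s_k')^{-\delta}\big)^{1/2}.
\]
Taking logarithms gives
\[
\log M\ge\frac12\sum_k\Big\{\log s_k+\theta_k
+\frac1\delta\log(1-\delta q^k)\Big\}
-R-\frac1\delta\Big(B_q+\log\frac2{1-\varepsilon}\Big).
\]
The last two terms are $O_\varepsilon(T^{2/3}\log T)$. Since
$\log(1-x)\ge-x-x^2$ on $[0,1/2]$,
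\begin{align*}
\sum_k\Big\{\theta_k+\frac1\delta\log(1-\delta q^k)\Big\}
&\ge-\sum_k\{\tau^k(1-q^k)+\delta q^{2k}\}\\
&\ge-\frac{1-q}{(1-\tau)^2}-\frac\delta{1-q}\ge-2T^{2/3}.
\end{align*}
Finally $\sum_{k>K}\log s_k\le1$, so (\ref{eqn:sum}) gives
(\ref{eqn:lower}).

\medskip
\noindent{\it Upper bound.}
We use the random covering argument of Wyner \cite{Wyn75} and of Han and
Verd\'u \cite{HV93}. Now choose $K$ so large that
$L^{(K)}=\prod_{k\le K}\ell_k(Z_k)$ satisfies
$\E|L-L^{(K)}|\le\varepsilon/2$. For $\lambda\in\R^K$ let
$F_\lambda(Z)=e^{\lambda\cdot Z-|\lambda|^2/2}$, where
$Z=(Z_1,\dots,Z_K)$. If the $\lambda_k$ are independent Gaussian
variables with means $m_k$ and variances $\tau^k$, then the average of
$F_\lambda$ over $\lambda$ is $L^{(K)}$.

Put $\iota(\lambda,Z)=\log\{F_\lambda(Z)/L^{(K)}(Z)\}$. Let
$\mathbf P^*$ be the law under which $Z=\lambda+Z'$, with $Z'$ standard
Gaussian and independent of $\lambda$. Then
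\[
\iota=\frac12\sum_{k\le K}\Big\{\log s_k+\frac{(Z_k-m_k)^2}{s_k}-Z_k'^2\Big\}
\]
has $\mathbf P^*$-mean $\frac12\sum_{k\le K}\log s_k$ and variance
$\sum_{k\le K}(1-1/s_k)\le T$. Hence
$\mathbf P^*(\iota>a)\le\varepsilon/8$ for
\[
a=\frac12\sum_{k\ge1}\log s_k+(8T/\varepsilon)^{1/2}.
\]
Take $M=\lceil16e^a/\varepsilon^2\rceil$ independent copies
$\lambda^1,\dots,\lambda^M$ of $\lambda$, independent of the standard
Gaussian vector $Z$. Split each $F_{\lambda^i}$ according to whether
$\iota\le a$ or not. For fixed $Z$, the variance of
$F_\lambda\1(\iota\le a)$ is at most $e^aL^{(K)}(Z)^2$. Therefore
\[
\E\Big|\frac1M\sum_{i=1}^MF_{\lambda^i}(Z)-L^{(K)}(Z)\Big|
\le\sqrt{e^a/M}+2\mathbf P^*(\iota>a)\le\frac\varepsilon2 .
\]
So we can fix deterministic $\lambda^1,\dots,\lambda^M$ with
$\E|M^{-1}\sum_iF_{\lambda^i}-L|\le\varepsilon$.

Let $Q_{i,N}$ be the probability measure proportional to
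$e^{\lambda^i\cdot Y}\1(\max_j|x_j|\le3)\,G_N$. It is a unitary
ensemble. On $\{\max_j|x_j|\le3\}$ the exponent agrees with
$\sum_jf(x_j)$ plus a constant, for a Lipschitz function $f$ independent
of $N$. This variable is tight, and has uniform Gaussian tails about its
mean. Hence the unnormalized densities are bounded in $L^2(G_N)$, and
their integrals tend to $e^{|\lambda^i|^2/2}$. Lemma \ref{thm:density}
and uniform integrability give
\[
\lim_{N\to\infty}\Big\|P_N-\frac1M\sum_{i=1}^MQ_{i,N}\Big\|
=\frac12\E\Big|L-\frac1M\sum_{i=1}^MF_{\lambda^i}\Big|<\varepsilon .
\]
Together with (\ref{eqn:sum}) this proves (\ref{eqn:upper}). \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem \ref{thm:Main2}}

\noindent{\it Part} (i).
Let $\alpha\in(0,1)$ be the maximizer in the definition of $\gamma$, and
put $v_k=(1+\tau^k)/(1+\alpha\tau^k)$. Then
$1/v_k=\alpha+(1-\alpha)/s_k$, and $(v_k)$ is $\tau$-admissible with
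\[
g(y)=(1-\alpha)\sum_{j\ge1}(-\alpha)^{j-1}\1(y<\tau^j)\in[0,1].
\]
Lemma \ref{thm:reduction} with $M=1$, Lemma \ref{thm:overlap} and
(\ref{eqn:sum}) give
\[
\limsup_{N\to\infty}(1-d_N(t))
\le e^{B_\tau}\prod_{k\le K(\tau)}
\left\{\frac{(1+\tau^k)^\alpha}{1+\alpha\tau^k}\right\}^{1/2}
\le T^Ce^{-\gamma T}.
\]

In the other direction, Lemma \ref{thm:density} gives
$1-d_N(t)\ge|P_N\wedge G_N|\to\E\min(L,1)$. For $0\le\alpha\le1$,
Gaussian integration yields
\[
\Phi(\alpha)\equiv-\log\E L^{1-\alpha}
=\frac12\sum_{k\ge1}\Big\{\log(1+\alpha\tau^k)-\alpha\log(1+\tau^k)
+\frac{\alpha(1-\alpha)m_k^2}{1+\alpha\tau^k}\Big\}.
\]
This function is strictly concave and vanishes at $0$ and $1$. Let
$\alpha_*$ be its maximizer. Since $\sum_km_k^2\le\log T$, we have
$\Phi(\alpha_*)\le\gamma T+C\log T$. Under the probability measure with
density $e^{\Phi(\alpha_*)}L^{1-\alpha_*}$, the variable $\log L$ has
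mean $\Phi'(\alpha_*)=0$ and variance
\[
-\Phi''(\alpha_*)\le C\sum_k(\tau^{2k}+m_k^2)\le CT .
\]
As $\min(L,1)\ge L^{1-\alpha_*}e^{-|\log L|}$, Jensen's inequality gives
$\E\min(L,1)\ge e^{-\Phi(\alpha_*)-C\sqrt T}$. This proves (i).

\medskip
\noindent{\it Part} (ii), {\it upper bound.}
Now $T/4\le\tau\le\min(T,1)/2$. Put $\theta=\sqrt{N\tau}$. In the
variable $y=\sqrt Nx$, take
\[
\varphi_k=\pi_{k-1}(y)e^{-y^2/2}\quad(k<N),\qquad
\varphi_N=\{\theta^{1-N}e^{\theta y}+(-\theta)^{1-N}e^{-\theta y}\}e^{-y^2/2}.
\]
The function in braces has $(N-1)$-th derivative $2\cosh\theta y>0$, so
its divided differences of order $N-1$ are positive. Hence
(\ref{eqn:PE}) is positive on $\W_N$, and after normalization it defines
some $Q\in\cD_N$. (It is the GUE with a rank-one source of random sign.)
From $e^{\theta y-\theta^2/2}=\sum_l\theta^l\pi_l(y)/\sqrt{l!}$ we get
\[
\frac{dQ}{dG_N}=\sum_{n\ge0}
\frac{N^n\tau^n}{\sqrt{N(N+1)\cdots(N+2n-1)}}\,\Psi_{(2n)} .
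\]
The terms $n=0,1$ agree with those of (\ref{eqn:LN}). In both expansions
the coefficient of $\Psi_{2\kappa}$ lies in $[0,\tau^{|\kappa|}]$.
Therefore, for all $N$,
\[
d_N(t)\le\frac12\Big\|L_N-\frac{dQ}{dG_N}\Big\|_{L^2(G_N)}
\le\frac12\Big(\sum_{|\kappa|\ge2}\tau^{2|\kappa|}\Big)^{1/2}\le C\tau^2 .
\]

\medskip
\noindent{\it Part} (ii), {\it lower bound.}
We show that $P_N$ violates (\ref{eqn:identity}) at order $\tau^2$, and
that bounded test functions detect the violation. Take
$\zeta=-i/\sqrt2$, so that $z=i/\sqrt2$. Write $u(x)=e^{i\omega(x)}$
with $\omega(x)=-2\Im\log(z-x)$. Let $S^\circ$ and $\Omega^\circ$ be
$\sum_ju(x_j)$ and $\sum_j\omega(x_j)$ minus their $P_N$-means. By
(\ref{eqn:Cheb}), the coefficients of $C_k$ in $u$ and $\omega$ are
$i\sqrt2\,\zeta^{k-1}/3$ and $2\Im(\zeta^k)/k$.

If $f$ is the remainder after truncating either expansion, the right
side of (\ref{eqn:Poincare}) tends to $2\int|f'|^2d\varrho$ as
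$N\to\infty$, and this can be made arbitrarily small. By Lemma
\ref{thm:CLT}, $(S^\circ,\Omega^\circ)$ therefore converges in law under
$P_N$ to a centered Gaussian vector $(S_\infty,\Omega_\infty)$. Summing
the series for the variances, we find
\[
\Sigma\equiv\E|S_\infty|^2=\frac89\Big\{1+\frac\tau{(2-\tau)^2}\Big\},
\qquad
W\equiv e^{-\E\Omega_\infty^2}=\frac19\Big(\frac{2-\tau}{2+\tau}\Big)^2 .
\]
Thus $\Sigma\le2$ and
\begin{equation}
\Sigma+W-1=\frac{64\tau^2}{9(4-\tau^2)^2}\ge\frac49\tau^2 .
\label{eqn:defect}
\end{equation}

For $Q\in\cD_N$, $n\in\{-1,0,1\}$ and $\lambda\in\C\cong\R^2$, let
\[
\chi_n(\lambda)=\E_Q\exp\{i\Re(\bar\lambda S^\circ)+in\Omega^\circ\}.
\]
Apply (\ref{eqn:identity}) to the complex functions
$\varphi_k(x)e^{i\Re(\bar\lambda u(x))}$. The expression
$\langle1\rangle\langle S\bar S\rangle-\langle S\rangle\langle\bar S\rangle$
does not change when a constant is subtracted from $S$. So, with
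derivatives taken in $\lambda$,
\[
\chi_0\Delta\chi_0-\nabla\chi_0\cdot\nabla\chi_0=\chi_1\chi_{-1}-\chi_0^2 .
\]
Define $\chi_n^\infty$ in the same way from $(S_\infty,\Omega_\infty)$.
Then $\Delta\log\chi_0^\infty=-\Sigma$ and
$\chi_1^\infty\chi_{-1}^\infty=W(\chi_0^\infty)^2$, and
$\chi_0^\infty\ge e^{-1}$ on the unit disc. Moreover,
\[
\eta\equiv\max_n\sup_{|\lambda|\le1}|\chi_n-\chi_n^\infty|
\le2\|P_N-Q\|+o(1)
\]
as $N\to\infty$, uniformly in $Q$. If $\eta\le1/(2e)$, then on the unit
disc the principal logarithm $\phi=\log(\chi_0/\chi_0^\infty)$ is
smooth, and
\[
\phi=O(\eta),\qquad
\Delta\phi=\frac{\chi_1\chi_{-1}}{\chi_0^2}-1+\Sigma=\Sigma+W-1+O(\eta).
\]
Integrate the second relation against a fixed smooth probability density
with compact support in the open disc, and move $\Delta$ onto this
density. We obtain $\Sigma+W-1\le C\eta$. This also holds trivially if
$\eta>1/(2e)$. By (\ref{eqn:defect}),
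$\liminf_Nd_N(t)\ge c\tau^2$, which completes the proof. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{small}
\begin{thebibliography}{99}

\bibitem{AvM01}
Adler, M., van Moerbeke, P.:
Integrals over classical groups, random permutations, Toda and Toeplitz
lattices. Comm. Pure Appl. Math. {\bf 54}, 153--205 (2001)

\bibitem{ASW20}
Akemann, G., Strahov, E., W\"urfel, T.R.:
Averages of products and ratios of characteristic polynomials in
polynomial ensembles. Ann. Henri Poincar\'e {\bf 21} (2020);
arXiv:2003.08128

\bibitem{AGZ10}
Anderson, G.W., Guionnet, A., Zeitouni, O.:
An Introduction to Random Matrices. Cambridge University Press (2010)

\bibitem{BWO23}
Bai, Y., Wu, X., \"Ozg\"ur, A.:
Information constrained optimal transport: from Talagrand, to Marton,
to Cover. IEEE Trans. Inform. Theory {\bf 69} (2023)

\bibitem{Ben08}
Bender, M.:
Global fluctuations in general $\beta$ Dyson's Brownian motion.
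Stochastic Process. Appl. {\bf 118}, 1022--1042 (2008)

\bibitem{BOS06}
Borodin, A., Olshanski, G., Strahov, E.:
Giambelli compatible point processes.
Adv. Appl. Math. {\bf 37}, 209--248 (2006)

\bibitem{BR05}
Borodin, A., Rains, E.M.:
Eynard--Mehta theorem, Schur process, and their Pfaffian analogs.
J. Stat. Phys. {\bf 121}, 291--317 (2005)

\bibitem{BD14}
Breuer, J., Duits, M.:
The Nevai condition and a local law of large numbers for orthogonal
polynomial ensembles. Adv. Math. {\bf 265}, 441--484 (2014)

\bibitem{dB55}
de Bruijn, N.G.:
On some multiple integrals involving determinants.
J. Indian Math. Soc. {\bf 19}, 133--151 (1955)

\bibitem{Cam26}
Campbell, C.:
Counting fluctuations in the GOE-GUE crossover. arXiv:2611.29135

\bibitem{DE06}
Dumitriu, I., Edelman, A.:
Global spectrum fluctuations for the $\beta$-Hermite and
$\beta$-Laguerre ensembles via matrix models.
J. Math. Phys. {\bf 47}, 063302 (2006)

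\bibitem{Dys62}
Dyson, F.J.:
A Brownian-motion model for the eigenvalues of a random matrix.
J. Math. Phys. {\bf 3}, 1191--1198 (1962)

\bibitem{EZ26}
Eisley, B., Zhang, A.:
Universality of the Mehta-Pandey ensembles. arXiv:2612.06497

\bibitem{EM98}
Eynard, B., Mehta, M.L.:
Matrices coupled in a chain: I. Eigenvalue correlations.
J. Phys. A {\bf 31}, 4449--4456 (1998)

\bibitem{FNH99}
Forrester, P.J., Nagao, T., Honner, G.:
Correlations for the orthogonal-unitary and symplectic-unitary
transitions at the hard and soft edges.
Nucl. Phys. B {\bf 553}, 601--643 (1999)

\bibitem{HV93}
Han, T.S., Verd\'u, S.:
Approximation theory of output statistics.
IEEE Trans. Inform. Theory {\bf 39}, 752--772 (1993)

\bibitem{Har18}
Hardy, A.:
Polynomial ensembles and recurrence coefficients.
Constr. Approx. {\bf 48}, 137--162 (2018)

\bibitem{Isr01}
Israelsson, S.:
Asymptotic fluctuations of a particle system with singular interaction.
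Stochastic Process. Appl. {\bf 93}, 25--56 (2001)

\bibitem{Joh98}
Johansson, K.:
On fluctuations of eigenvalues of random Hermitian matrices.
Duke Math. J. {\bf 91}, 151--204 (1998)

\bibitem{K12}
Katori, M.:
Determinantal process starting from an orthogonal symmetry is a
Pfaffian process. J. Stat. Phys. {\bf 146}, 249--263 (2012);
arXiv:1104.1864

\bibitem{KT10}
Katori, M., Tanemura, H.:
Non-equilibrium dynamics of Dyson's model with an infinite number of
particles. Commun. Math. Phys. {\bf 293}, 469--497 (2010)

\bibitem{KS14}
Kuijlaars, A.B.J., Stivigny, D.:
Singular values of products of random matrices and polynomial
ensembles. Random Matrices Theory Appl. {\bf 3}, 1450011 (2014)

\bibitem{Meh04}
Mehta, M.L.: Random Matrices, 3rd edn. Elsevier (2004)

\bibitem{PM83}
Pandey, A., Mehta, M.L.:
Gaussian ensembles of random Hermitian matrices intermediate between
orthogonal and unitary ones.
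Commun. Math. Phys. {\bf 87}, 449--468 (1983)

\bibitem{Tal96}
Talagrand, M.:
Transportation cost for Gaussian and other product measures.
Geom. Funct. Anal. {\bf 6}, 587--600 (1996)

\bibitem{Wyn75}
Wyner, A.D.:
The common information of two dependent random variables.
IEEE Trans. Inform. Theory {\bf 21}, 163--179 (1975)

\end{thebibliography}
\end{small}
\end{document}
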